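# Tight evaluation bounds for the capacitated economic lot-sizing problem with stationary capacities and concave costs under every pattern of speculative motives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated economic lot-sizing problem (CLSP) with $T$ periods, a stationary capacity, and non-decreasing concave costs that may vary over time and are accessed by evaluation. Given lower bounds on the holding rates, a pair of periods is *speculative* if these bounds allow a gain from advancing a full lot from one period to the other. The $V$ speculative pairs determine a number $A$ with $\Omega(V/\log T)\le A\le V$. We solve the problem in $O(T(T+A))$ expected time. For every pattern of speculative pairs, we prove that any algorithm, even a randomized one, needs $\Omega(T(T+A))$ evaluations in the worst case. In this model, cubic time can therefore be improved exactly when $V=o(T^2)$.

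**Keywords:** capacitated economic lot-sizing problem; speculative motives; concave costs; lower bounds

## 1. Introduction

In the CLSP, the known demands of one product over $T$ periods must be met at minimum production and holding cost, with a bound on the production of each period. For concave costs and a stationary capacity, Florian and Klein (1971) give an $O(T^4)$ algorithm. The time is reduced to $O(T^3)$ by van Hoesel and Wagelmans (1996) for linear holding costs, and by Ou (2012) for set-up plus linear production costs. Recently, Papadopoulos (2026) obtains $O(T^3)$ expected time for general concave costs by matrix searching.

Other works assume that early production does not pay. Chung and Lin (1988) and van den Heuvel and Wagelmans (2006) need $O(T^2)$ time when set-up and unit costs are non-increasing. Van Vyve (2007) needs $O(T^2\log T)$ time for linear non-speculative costs with set-ups. Piñeyro et al. (2013) define non-speculative concave costs by two inequalities for each pair of periods and obtain $O(T^3)$ time. We know of no published lower bound that matches these results.

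This paper determines how far the bound of Piñeyro et al. can be improved, both when their inequalities hold and when any part of them fails. Only the first inequality matters, and only for full lots. From the pairs of periods that violate it we define a number $A$, and we show that the evaluation complexity is $\Theta(T(T+A))$. The lower bound holds for each pattern of violations separately, with an absolute constant. The upper bound improves on the cubic bounds of Ou and Papadopoulos whenever $o(T^2)$ pairs are violated, and no such improvement is possible otherwise.

The production costs $t+x$ in the example of Piñeyro et al. show how sharp the transition can be. Suppose that storing one more full lot for a period is known to cost at least $\lambda$. With time-varying concave holding costs, the complexity is $\Theta(T^2)$ for $\lambda\ge1$ and $\Theta(T^3)$ for every $\lambda<1$.

Section 2 states the model and Section 3 introduces $A$. Section 4 gives the algorithm. Section 5 constructs instances with many optimal plans, from which Section 6 derives the lower bound. Section 7 contains the conclusions.

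## 2. Notation and mathematical formulation

Period $t$ has demand $D_t\ge0$, production $x_t$ and final inventory $y_t$. The capacity $C>0$ is part of the input. The costs $f_t$ and $h_t$ are non-decreasing and concave on $[0,+\infty)$ and vanish at zero. The problem, which we assume feasible, is

$$\min\sum_{t=1}^T\{f_t(x_t)+h_t(y_t)\}\tag{P}$$

subject to

$$y_t=y_{t-1}+x_t-D_t,\quad 0\le x_t\le C,\quad y_t\ge0\quad(t=1,\dots,T),\qquad y_0=y_T=0.$$

An *evaluation* returns the value of one cost function at one point. Evaluations, comparisons and arithmetic operations take unit time.

The non-speculative conditions of Piñeyro et al. (2013), numbered (6.1) and (6.2) there, require for all $i<j$ that

$$f_i(w)+\sum_{t=i}^{j-1}[h_t(z_t)-h_t(z_t-w)]\ge f_j(w),\tag{1}$$

$$f_i(w)-f_i(w-1)+\sum_{t=i}^{j-1}[h_t(z_t)-h_t(z_t-1)]\ge f_j(w'+1)-f_j(w').\tag{2}$$

Here $w,w',z_t$ are positive integers, with $z_t\ge w$ in (1). We assume neither condition unless we say so.

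A lot is *full* if $x_t=C$ and *fractional* if $0<x_t<C$. A *sequence* of a plan is a run of periods $i+1,\dots,j$ with $y_i=y_j=0$ and positive inventory in between. In an extreme point of (P), each sequence has at most one fractional lot (Florian and Klein, 1971). In particular, extreme points are integral when $C$ and the demands are integers.

By concavity, every optimal plan is a convex combination of optimal extreme points. Hence some extreme point minimizes $\sum_t y_t$ among all optimal plans. We call such a plan *lean*.

A plan is *ascending* if $x_t\in\{0,C\}$ whenever $y_{t-1}>0$. For integer data satisfying (2), lean plans are ascending. Otherwise we could move one unit into the offending period from the last production period before it, lowering the inventory at no extra cost. This is the exchange used by Piñeyro et al. in their Proposition 1.

## 3. The speculative pairs of the CLSP

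In this section we measure the extent to which (1) fails. The input includes *holding rates* $\lambda_t\ge0$ such that

$$h_t(y+C)-h_t(y)\ge\lambda_t\qquad\text{for all }y\ge0.\tag{3}$$

Zero rates are always valid. The left side of (3) is non-increasing in $y$, so validity depends only on the behavior of $h_t$ at large arguments.

**Definition 1.** The *reduced cost* of period $t$ is $\kappa_t=f_t(C)+\sum_{u=t}^T\lambda_u$. A pair $i<j$ is *speculative* if $\kappa_i<\kappa_j$. We denote the number of speculative pairs by $V$.

With the largest valid rates, a pair is speculative exactly when it violates (1) for $w=C$ and some inventories $z_t$.

Sort the periods by increasing reduced cost, putting later periods first in case of a tie, and let $\rho_t$ be the *rank* of period $t$. Then $i<j$ is speculative if and only if $\rho_i<\rho_j$. Thus $V$ is a number of inversions, the familiar measure of disorder in adaptive sorting (Estivill-Castro and Wood, 1992).

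**Definition 2.** A *splitting* of an interval $I$ of periods is a partition of $I$ into intervals, called *windows*, together with a number $q$ for each window. The $q$ periods of lowest rank in the window are *cheap* and the others are *dear*. The splitting *counts* a pair $i<j$ if both periods lie in one window, $i$ is cheap and $j$ is dear. Let $A(I)$ be the largest number of pairs counted by a splitting of $I$, and let $A=A([1,T])$.

The number $A$ depends only on the set of speculative pairs. A splitting restricts to a splitting of any subinterval, and splittings of disjoint intervals can be combined.

For a set $S$ of $q$ periods in a window $[a,b]$, define the *level*

$$\ell_t(S)=|S\cap[a,t]|-\max\{0,\,t-b+q\}=\min\{|S\cap[a,t]|,\ |(t,b]\setminus S|\}.\tag{4}$$

This is the number of lots in stock if one lot is produced in each period of $S$ and one is consumed in each of the last $q$ periods. We have

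$$\sum_{t=a}^b\ell_t(S)=|\{(i,j):a\le i<j\le b,\ i\in S,\ j\notin S\}|.\tag{5}$$

Indeed, both sides vanish when $S$ consists of the last $q$ periods. Both increase by one when an element of $S$ moves to a free period immediately before it.

**Proposition 1.**

(a) If $V>0$, then $V/(80\log_2(8T^2/V))\le A\le V$. If $V=0$, then $A=0$.

(b) For $k=\lfloor T/3\rfloor$, we have $A\le4\max\{A([1,T-k]),\,A([k+1,T])\}$.

**Proof.** (a) Every counted pair is speculative, so $A\le V$. We claim that each range $2^r\le j-i<2^{r+1}$ contains at most $40A$ speculative pairs. For $r=0$, two splittings with windows of length at most two count all these pairs.

For $r\ge1$, cut the horizon into blocks of length $\beta=2^{r-1}$, the last one possibly shorter. If $i$ lies in block $u$, then $j$ lies in one of the blocks $u+2,u+3,u+4$, and block $u+1$ is complete. Let $I_u$ be the union of blocks $u,\dots,u+4$.

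Let $\theta$ be a median rank of block $u+1$. Let $p$ be the number of periods of block $u$ with rank below $\theta$, and $p'$ the number of periods of blocks $u+2,u+3,u+4$ with rank above $\theta$. A speculative pair has $\rho_i<\theta$ or $\rho_j>\theta$. So at most $3\beta p+\beta p'$ of the pairs in question begin in block $u$.

Use $I_u$ as a single window. Declaring the ranks below $\theta$ cheap gives $A(I_u)\ge p\beta/2$. Declaring the ranks up to $\theta$ cheap gives $A(I_u)\ge p'\beta/2$. Hence $3\beta p+\beta p'\le8A(I_u)$. The intervals $I_u$ form five families of disjoint intervals, so $\sum_uA(I_u)\le5A$. This proves the claim.

At most $V/2$ pairs have $j-i\le V/(2T)$. The remaining pairs lie in at most $\log_2(8T^2/V)$ ranges, and (a) follows.

(b) Take a best splitting and let $M=[k+1,T-k]$, so that $|M|\ge k$. A counted pair that lies in neither $[1,T-k]$ nor $[k+1,T]$ belongs to a window containing $M$. If that window has $p$ cheap periods before $M$ and $p'$ dear periods after $M$, there are $pp'$ such pairs.

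If at least half of $M$ is dear, then $A([1,T-k])\ge pk/2\ge pp'/2$. Otherwise $A([k+1,T])\ge p'k/2\ge pp'/2$. Adding the three kinds of pairs gives (b). ■

## 4. An $O(T(T+A))$ procedure for the CLSP

In this section we bound the inventories of a lean plan by those of a linear problem, in the spirit of the proximity theorems of integer programming (Cook et al., 1986). We then search only below this bound.

We may assume $D_t\le C$, by a standard transformation. Put $m_T=0$ and $m_{t-1}=\max\{0,m_t+D_t-C\}$. Every feasible plan has $y_t\ge m_t$. Replace $y_t$ by $y_t-m_t$, the demand $D_t$ by $\min\{C,D_t+m_t\}$, and $h_t(y)$ by $h_t(y+m_t)-h_t(m_t)$. The rates remain valid.

Let $(x^*,y^*)$ be a feasible plan minimizing $\sum_t\rho_tx_t$. It is found in $O(T^2)$ time by serving the demands in chronological order, each from the lowest-ranked periods so far that have spare capacity (Johnson, 1957).

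**Proposition 2.** Every lean plan satisfies $y_t<y_t^*+2C$ for all $t$. Moreover, $\sum_ty_t^*\le C(A+T)$.

**Proof.** Suppose $y_t-y^*_t\ge2C$. Let $[a,b-1]$ be the maximal interval containing $t$ on which $y-y^*\ge C$. The periods $a,\dots,b$ lie in one sequence of the lean plan, so at most one of them has a fractional lot. Also,

$$\sum_{u=a}^t(x_u-x_u^*)>C\qquad\text{and}\qquad\sum_{u=t+1}^b(x_u^*-x_u)>C.$$

Each sum has at least two positive terms. Hence there are $i\in[a,t]$ with $x_i=C>x_i^*$ and $j\in[t+1,b]$ with $x_j=0<x_j^*$.

In $x^*$ we could advance a small quantity from $j$ to $i$. Its optimality gives $\rho_i>\rho_j$, and therefore $\kappa_i\ge\kappa_j$. In $x$ we can postpone the full lot from $i$ to $j$. By (3), this changes the cost by at most $\kappa_j-\kappa_i\le0$. It also lowers the inventory, which contradicts leanness.

For the second statement, consider a sequence $[a,b]$ of $x^*$. Inside it, small quantities can be moved in either direction. So $x_i^*>0$ and $x_j^*<C$, with $i\ne j$, imply $\rho_i<\rho_j$. The set $S$ of production periods thus consists of the lowest ranks of $[a,b]$, and at most one lot is fractional. For $t\in[a,b]$,

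$$y_t^*\le C\,|S\cap[a,t]|,\qquad y_t^*=\sum_{u=t+1}^b(D_u-x_u^*)\le C\,(|(t,b]\setminus S|+1).$$

By (4), $y_t^*\le C(\ell_t(S)+1)$. The sequences and their sets $S$ form a splitting, so (5) completes the proof. ■

We use the following result of Papadopoulos (2026, Lemma 3.4 and Proposition 3.7), which rests on Klawe and Kleitman (1990) and Chan (2021). Suppose we are given sorted lists $(u_i)$ and $(v_j)$ of total length $N$, real numbers $g_j$, and a concave function $f$ on $[0,C]$. Then the values

$$\min_j\{g_j+f(v_j-u_i):0\le v_j-u_i\le C\}$$

for all $i$, with their minimizers, can be computed without error in $O(N)$ expected time. Deterministically, they can be computed in $O(N\alpha(N))$ time, where $\alpha$ is the inverse Ackermann function.

**Proposition 3.** The CLSP can be solved without error in $O(T(T+A))$ expected time, and deterministically in $O(T(T+A)\alpha(T))$ time. The factor $\alpha(T)$ can be removed if the production costs are set-up plus linear, or if the data are integer and (2) holds.

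**Proof.** Let $D_{1t}=D_1+\dots+D_t$, with $D_{10}=0$. In an extreme point, $y_t\equiv D_{1j}-D_{1t}\pmod C$, where $j$ is one of the two zero-inventory times delimiting the sequence of $t$.

Put $Y_0=Y_T=\{0\}$. For $0<t<T$, let $Y_t$ consist of the numbers in $[0,y_t^*+2C)$ that satisfy this congruence for some $j\in[0,T]$. By Proposition 2, a lean plan has $y_t\in Y_t$ for all $t$, and

$$\sum_{t=1}^T|Y_t|\le(T+1)\sum_{t=1}^T(y_t^*/C+3)=O(T(T+A)).$$

After sorting the residues of the $D_{1j}$ once, we can list each $Y_t$ in order in linear time. Starting from $F_T(0)=0$, compute for $y\in Y_{t-1}$

$$F_{t-1}(y)=\min\{f_t(y'+D_t-y)+h_t(y')+F_t(y'):y'\in Y_t,\ 0\le y'+D_t-y\le C\},$$

discarding states with no feasible continuation. Then $F_0(0)$ is the optimal cost, and the minimizers give an optimal plan. Each stage is an instance of the cited result, which proves the first two bounds.

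For set-up plus linear costs, a stage consists of a merge for zero production and a sliding-window minimum for positive production. Under (2) with integer data, we may restrict to ascending plans, so each state $y>0$ has at most two transitions. In both cases a stage takes linear deterministic time. ■

## 5. Instances of the CLSP with many optimal plans

In this section we construct, for arbitrary positive set-up costs, an instance whose optimal plans visit many inventory values.

The plans of interest contain one long sequence. Its first period determines how many full lots are in stock, and its last period determines the inventory modulo $C$. We adjust the holding costs so that all combinations of selected first and last periods have the same cost.

Call $(t,z)$ *critical* if $z$ is a positive integer and some integral optimal plan has $y_t=z$.

**Proposition 4.** Let $K_t>0$ and $\lambda_t\ge0$ for $t=1,\dots,T$, let $c\ge0$, and let $1\le n<T$. Put $f_t(x)=K_t+cx$ for $x>0$. There are an integer $C$, demands $D_t\in\{1,C\}$, and non-decreasing strictly concave holding costs with largest valid rates $\lambda_t$, for which at least

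$$\tfrac14\,(T-n)\,\bigl(n+A([1,n])\bigr)$$

pairs $(t,z)$ with $t\le n$ are critical.

**Proof.** The ranks do not depend on $C$. The unit cost $c$ adds the same amount to every plan, so we ignore it.

*Step 1: demands and starts.* Fix a best splitting of $[2,n]$. It counts at least $A([1,n])-n$ pairs. In a window $[a,b]$ with $q$ cheap periods, give demand $C$ to the last $q$ periods. Give demand $1$ to all remaining periods of the horizon.

In each window define sets $S_1,\dots,S_m$ as follows. The set $S_1$ consists of the cheap periods. If $S_k$ consists of the last $q$ periods, stop with $m=k$. Otherwise $v_k=\min S_k$ satisfies $v_k\le b-q$, and we let $S_{k+1}$ be the $q$ periods of lowest rank in $(v_k,b]$.

For $k<m$, the set $S_k$ consists of the $q$ lowest ranks of $[v_k,b]$, and the $v_k$ increase strictly. Also, $S_{k+1}$ arises from $S_k$ by replacing $v_k$ with a later period. Hence, for $t\in[a,b]$,

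$$\ell_t(S_k)-\ell_t(S_{k+1})\in\{0,1\},\qquad\ell_t(S_m)=0.\tag{6}$$

The *starts* are period $1$ and, in every window, the periods $v_k-1$ with $k$ odd and $3\le k<m$. Every start has demand $1$.

For a start $s=v_k-1$, let $S^s$ be the union of $S_k$ and the sets $S_1$ of all later windows. Let $S^1$ be the union of the sets $S_1$ of all windows. These sets have the following property.

> (∗) If $s<s'$ are starts, then $S^s$ contains a period of the window of $s'$ that is at most $s'-1$. Moreover, that window has no demand $C$ up to period $s'$.

To see this, write $s'=v_{k'}-1$. In that window, $S^s$ agrees with some $S_k$ with $k\le k'-2$. So $v_k\le s'-1$, while $s'<b-q$.

*Step 2: holding costs.* Choose $\varepsilon>0$ so small that the numbers

$$\kappa'_t=K_t+\sum_{u\ge t}(\lambda_u+\varepsilon)$$

are distinct and ordered like the ranks. Let $\gamma>0$ be the minimum of all $K_t$ and all $|\kappa_i'-\kappa_j'|$ with $i\ne j$. Put

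$$\Lambda=\gamma+\sum_t\kappa_t',\qquad\mu=\frac{\gamma}{6T^3}.$$

Let $\sigma_t=\varepsilon+\Lambda$ if $t$ ends a window, and $\sigma_t=\varepsilon$ otherwise. Choose an integer $C>T$ so large that

$$\sum_t\frac{(\lambda_t+\sigma_t)T+\sqrt{TC}}{C}\le\frac\mu4.\tag{7}$$

Set $h_t(0)=0$ and, for $y>0$,

$$h_t(y)=\lambda_t\frac yC+\sigma_t\min\Bigl\{\frac yC,\,T\Bigr\}+\frac{\sqrt y}{C}+H_t+\varphi_t(y).$$

The last two terms are specified as follows.

- For $n<t<T$, put $H_t=K_{t+1}-\mu(T-t)^2>0$.
- For each start $s>1$, a number $H_{s-1}\ge0$ is chosen in Step 5. All other $H_t$ are zero.
- For each start $s$, a function $\varphi_s$ is chosen in Step 4. It is concave, non-decreasing, zero at $0$, at most $4\mu T^2$, and constant on $[T,+\infty)$. All other $\varphi_t$ are zero.

These holding costs have the properties stated in the proposition. Condition (2) holds, so some ascending plan is optimal.

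*Step 3: the ascending plans.* Consider a sequence of an ascending plan that contains $k$ unit demands, so that $k\le T<C$. If $k\ge1$, its first lot equals $k$, and we call this lot *small*. All other lots are full. In particular, if $y_{t-1}=0$ and $D_t=1$, then period $t$ has a small lot.

Let $L_t$ be the number of full lots minus the number of demands $C$ up to period $t$. Then $y_t=CL_t+r_t$, where $r_t\le T$ is the number of unit demands after $t$ in the sequence of $t$. It follows that $L_t\ge0$, and that $L_t=0$ whenever $y_t=0$. Since $L_T=0$, we have $L_n=0$ and there are no full lots after period $n$.

As $y_t\le TC$, the first three terms of $h_t(y_t)$ equal $(\lambda_t+\sigma_t)L_t$ plus a non-negative *remainder*. By (7), the remainders of a plan sum to at most $\mu/4$.

Let $\mathcal P_s$ be the set of ascending plans in which $s$ is the last start with $y_{s-1}=0$. These sets partition the ascending plans. A plan of $\mathcal P_s$ consists of a *head* on $[1,s-1]$ and a *tail* on $[s,T]$, which can be chosen independently.

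*Step 4: making all last periods equally good.* Fix a start $s$. Every tail pays $K_s$, and it pays $H_{s'-1}$ for every later start $s'$. For $n<t<T$, it pays $H_t$ if $y_t>0$, and it pays the set-up cost $K_{t+1}=H_t+\mu(T-t)^2$ if $y_t=0$.

Let $S$ be the set of periods in which the tail has full lots. Up to a constant depending on $s$, the cost of the tail is

$$W(S)+\sum_{\substack{s<t\le n+1\\ x_t\text{ small}}}K_t+\sum_{\substack{n<t<T\\ y_t=0}}\mu(T-t)^2+\sum_{t\ge s}\varphi_t(y_t)+e.\tag{8}$$

Here $e\in[0,\mu/4]$ is the sum of its remainders, and

$$W(S)=\sum_{t\in S}\kappa'_t+\Lambda\sum_bL_b,$$

where $b$ runs over the window ends after $s$.

The set $S^s$ has $L_b=0$ at all these ends. Any other set $S$ of a tail satisfies $W(S)\ge W(S^s)+\gamma$. If some $L_b\ge1$, this follows from the choice of $\Lambda$. Otherwise $S$ has exactly $q$ periods after $s$ in each window concerned, and $S^s$ takes those of lowest rank.

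Call a tail *regular* if $S=S^s$ and it has no small lot in $(s,n+1]$. The sequence containing period $n+1$ begins with a small lot. In a regular tail, this sequence is therefore $[s,j]$ for some $j>n$. Writing $\nu_t$ for the number of unit demands in $(t,n]$, we get

$$y_t=CL_t+\nu_t+j-n\qquad(s\le t\le n).\tag{9}$$

In particular, $y_s=z_{sj}:=\nu_s+j-n\le T$. By (∗), a regular tail has $y_{s'}\ge C$ at every later start $s'$. So all regular tails pay the same amount $\varphi_{s'}(y_{s'})$.

For each $j\in(n,T]$ there is exactly one regular tail with first sequence $[s,j]$ and positive inventory on $(j,T)$. Denote it by $R(s,j)$, and let $e_{sj}$ be the sum of its remainders. This number depends on none of the $\varphi_t$ or $H_t$. Define

$$\varphi_s(z_{sj})=4\mu T^2-\mu(T-j)^2-e_{sj}\qquad(n<j\le T).\tag{10}$$

Interpolate linearly through the origin and these points, and keep $\varphi_s$ constant after $z_{sT}$.

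The slope between $z_{sj}$ and $z_{s,j+1}=z_{sj}+1$ is within $\mu/4$ of $\mu(2(T-j)-1)$. These slopes are positive, decreasing and below $2\mu T$. The first segment rises by at least $3\mu T^2$ over a length of at most $T$, so it is steeper than all the others. Thus $\varphi_s$ has the properties required in Step 2.

By (8) and (10), all the tails $R(s,j)$ have the same cost. No other tail is cheaper:

- Any other regular tail with first sequence $[s,j]$ has a further zero inventory before $T$. Compared with $R(s,j)$, it pays at least $\mu$ more in the third term of (8) and saves at most $\mu/4$ in the last.
- For a tail that is not regular, (8) is at least $W(S^s)+\gamma$. For $R(s,j)$, it is at most $W(S^s)+\mu T^2+4\mu T^3+\mu/4$, which is less than $W(S^s)+\gamma$.

Hence a cheapest head followed by any $R(s,j)$ is a cheapest plan of $\mathcal P_s$. This holds for every choice of the numbers $H_{s'-1}$.

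*Step 5: making all starts equally good.* Subtract from every plan the constant $\sum_sH_{s-1}$, taken over the starts $s>1$. In this net cost, $H_{s-1}$ is a rebate received when $y_{s-1}=0$.

Let $M_s$ be the least net cost in $\mathcal P_s$. It does not depend on the rebates of later starts. For $s>1$ it equals $M_s^0-H_{s-1}$, where $M_s^0$ is its value when $H_{s-1}=0$. Taking the starts $s>1$ in chronological order, set

$$H_{s-1}=M_s^0-M_1.$$

Then $M_s=M_1$ for all starts. It remains to check that $M_s^0\ge M_1$.

Take a plan attaining $M^0_s$. Let $p$ be its last period before $s$ with a small lot; period $1$ has such a lot. Add the small lot of $s$ to that of $p$, and produce nothing in $s$. The combined lot is at most $T<C$. The new plan is ascending and belongs to $\mathcal P_{s''}$ for some $s''<s$.

No earlier rebate is lost, because a start $s'\in(p,s)$ with $y_{s'-1}=0$ would have had a small lot. The $L_t$ do not change. So the move saves $K_s\ge\gamma$ and adds at most $4\mu T^3+\mu/4<\gamma$. Therefore $M_s^0>M_{s''}=M_1$.

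It follows that every $R(s,j)$ is the tail of an integral optimal plan.

*Step 6: counting.* Let $t$ lie in a window and put $\ell_t=\ell_t(S_1)$. By (6), the values $\ell_t(S_k)$ for odd $k$ descend from $\ell_t$ to at most $1$ in steps of at most $2$. They therefore include at least $\ell_t/2$ distinct positive numbers.

A positive value requires $k<m$ and $t\ge v_k$. It is thus the value of $L_t$ in the tails $R(s,j)$, with $s=v_k-1$ if $k\ge3$ and $s=1$ if $k=1$.

The tails $R(1,j)$ supply one value of $L_t$ in every period $t\le n$. With $\ell_1=0$, period $t$ consequently has at least $\max\{1,\ell_t/2\}\ge(2+\ell_t)/4$ values of $L_t$. By (9), distinct pairs $(L_t,j)$ give distinct positive inventories. Finally, (5) gives $\sum_{t\le n}\ell_t\ge A([1,n])-n$, and the stated count follows. ■

## 6. The number of evaluations needed for the CLSP

In this section we show that an algorithm must inspect a constant fraction of the critical pairs. The method of hiding a local change from an oracle is standard (Nemirovsky and Yudin, 1983).

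**Proposition 5.** Consider an instance with strictly concave holding costs and $N$ critical pairs. Suppose an algorithm returns an optimal plan with probability at least $2/3$ on every instance obtained by changing one $h_t$ on a bounded interval. Then it makes at least $2N/3-T$ evaluations in expectation on the original instance. This holds even if it knows the production costs completely.

**Proof.** Extend the algorithm by $T$ final evaluations of $h_t(y_t)$ at the plan it returns.

For a critical pair $(t,z)$, replace $h_t$ on $(z-\frac12,z+\frac12)$ by its chord. The new function is concave and non-decreasing, has the same valid rates, and is strictly smaller at $z$. So the optimal cost strictly decreases. Plans whose inventory $y_t$ lies outside this interval keep their cost and are not optimal.

On the modified instance, the extended algorithm therefore evaluates $h_t$ inside the interval with probability at least $2/3$. For the same random choices, its runs on the two instances coincide until the first such evaluation. The same probability bound thus holds on the original instance.

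One evaluation serves at most one critical pair. Summing over the $N$ pairs proves the bound. ■

**Theorem.** For every sufficiently large $T$ and every $\kappa\in\mathbb R^T$, consider the instances whose reduced costs equal $\kappa$ up to a common additive constant. They can be solved in $O(T(T+A))$ expected time. Every algorithm that solves each of them with probability at least $2/3$ makes $\Omega(T(T+A))$ evaluations in expectation on one of them. All constants are independent of $\kappa$.

**Proof.** The upper bound is Proposition 3. For the lower bound, put $k=\lfloor T/3\rfloor$ and $n=T-k$. By Proposition 5, it suffices to find an instance in the class with strictly concave holding costs and at least $k(n+A/4)/4$ critical pairs.

If $A([1,n])\ge A/4$, apply Proposition 4 with $c=0$, zero rates and $K_t=B+\kappa_t$, where the constant $B$ makes all $K_t$ positive.

Otherwise $A([k+1,T])\ge A/4$ by Proposition 1(b), and we reverse time. Apply Proposition 4 with $c=0$, zero rates and $K_t=B-\kappa_{T+1-t}>0$. Reversing both time and ranks exchanges cheap and dear periods and preserves counted pairs. For these set-up costs, the value of $A([1,n])$ is therefore at least $A/4$.

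Replace the production costs of the resulting instance by $f_t(x)=K_t\min\{x,1\}$. Integral plans keep their cost and extreme points are integral, so all critical pairs remain critical. With $K=\max_tK_t$, define

$$D'_t=C-D_{T+1-t},\qquad f'_t(x)=f_{T+1-t}(C-x)-f_{T+1-t}(C)+Kx\quad(0\le x\le C).$$

Keep $f'_t$ constant beyond $C$. Put $h'_t=h_{T-t}$ for $t<T$, and $h_T'(y)=\sqrt y$.

These costs are concave and non-decreasing and vanish at zero. With zero rates, the reduced costs are $f'_t(C)=KC-B+\kappa_t$, so the new instance belongs to the class. The map

$$x'_t=C-x_{T+1-t},\qquad y'_t=y_{T-t}$$

is a bijection between feasible plans, and it changes the cost by a constant. It therefore carries critical pairs to critical pairs. ■

We note four consequences.

*The cubic bound.* By Proposition 1(a), a family of patterns can be solved in $o(T^3)$ time if and only if $V=o(T^2)$. Proposition 4 gives $\Omega(T^3)$ already for zero rates and set-up costs that alternate between two values. So in the evaluation model, the algorithm of Ou (2012) is optimal, and so is the randomized algorithm of Papadopoulos (2026) applied to (P).

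*A single cost increase.* If $\kappa$ is constant except for one increase after period $m$, then $A=V=m(T-m)$. The complexity is $\Theta(Tm(T-m))$, which ranges from quadratic to cubic with the date of the increase.

*The production costs of the example of Piñeyro et al.* Let $f_t(x)=t+x$ for $x>0$, and let all rates equal $\lambda$. Then $\kappa_t=(1-\lambda)t$ plus a constant. For $\lambda\ge1$ we have $A=0$, whereas for $\lambda<1$ we have $A([1,n])\ge\lfloor n^2/4\rfloor$. Propositions 3–5 with $n=\lfloor T/2\rfloor$ give $\Theta(T^2)$ and $\Theta(T^3)$ respectively, for exactly these production costs. The hard instances satisfy (2), so the optimality of ascending plans does not by itself allow subcubic time.

*No speculative pairs.* Under (1), the largest valid rates give $V=0$. The ranks then decrease with time, so the algorithm need not know the rates. Propositions 3–5, with constant set-up costs for the lower bound, show that the class of Piñeyro et al. has complexity $\Theta(T^2)$.

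The expected $O(T^2)$ bound also covers all stationary concave production costs. Contrary to a remark in their paper, such costs need not satisfy (2). For example, take $C=5$, demands $(3,3)$, $f_t(x)=\min\{x,3\}$ and $h_t=0$. The only ascending plan is $(3,3)$, of cost $6$, while $(5,1)$ costs $4$.

## 7. Conclusions

We have determined the evaluation complexity of the CLSP with a stationary capacity and concave costs, up to a constant factor, for every pattern of speculative pairs. The $O(T^3)$ bound of Piñeyro et al. (2013) can be lowered to $O(T^2)$ and no further. Quadratic expected time still suffices if their second condition is dropped and the first fails for $O(T)$ pairs, provided that the corresponding holding rates are given. Cubic time is necessary once a constant fraction of the pairs are speculative.

The lower bound uses time-varying holding costs accessed by evaluation, and a capacity that may be large. It does not exclude faster algorithms for costs of a fixed explicit form.
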